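\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}

\title{Stochastic Centroids for Nonsmooth Minimizations:\\ Optimal Rates from Two Subgradients per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an expected convex loss in $\R^d$, with no assumption of smoothness or of a special form. We propose an algorithm called \textsf{S}tochastic \textsf{C}entroid \textsf{E}xtra\textsf{G}radient (\textsf{SCEG}), which evaluates at most two subgradients of each sampled loss. On a domain of diameter $D$, with objective range $B$ and subgradient variance $\sigma^2$, it reaches error $\epsilon$ with $O(d\log(B/\epsilon)+\sigma^2D^2/\epsilon^2)$ evaluations. This is the complexity of the noiseless problem plus a dimension-free statistical term, and it is optimal up to a constant. Under strong convexity the second term becomes $\sigma^2/(\mu\epsilon)$, which is again optimal. When the noise is bounded, only the variance at the minimizer enters the leading term. The remaining noise then costs $\tilde O(\sqrt d/t)$ after $t$ evaluations, or $\tilde O(d/t^2)$ with strong convexity, and we prove nearly matching lower bounds.
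\end{abstract}

\section{Introduction}
Training a support vector machine or a robust regressor is slow for two reasons. The loss has kinks, and it is seen only through random samples. The usual analysis of stochastic subgradient descent (SGD) does not tell these apart. For a $G$-Lipschitz objective on a domain of diameter $D$, with subgradient variance $\sigma^2$, it gives error $O((G+\sigma)D/\sqrt t)$ after $t$ steps. With $\mu$-strong convexity it gives $O((G^2+\sigma^2)/(\mu t))$ \citep{rss12}. Once $\sigma\le G$, reducing the noise gains almost nothing.

For smooth objectives the two costs do separate: \citet{lan12} attains the optimal noiseless rate plus $O(\sigma D/\sqrt t)$. \citet{og12} carried this over to nonsmooth losses with an explicit max-structure, using a stochastic version of the smoothing of \citet{nesterov05}. In their algorithm \textsf{ANSGD} the nonsmooth part decays as $O(1/t)$. They asked whether $O(1/t^2)$ is possible under strong convexity, and what can be done when the smoothed loss is not easy to compute.

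Without noise, no structure is needed. The center of gravity method \citep{levin65,newman65} reaches error $\epsilon$ on any convex function of $d$ variables with $O(d\log(1/\epsilon))$ subgradients. With noise, one can average a batch for every cut (see \citealp{fgv15,mosz25}), but this multiplies the statistical cost by $d$. \citet{mosz25} remove that factor when the noise is spread evenly over all directions. Their Open Problem~1 asks whether $\tilde O(d+\sigma^2D^2/\epsilon^2)$ calls suffice under a variance bound alone.

In this paper we prove this additive bound for stochastic convex optimization as it arises in learning, where the objective is an expectation of convex losses and a sampled loss may be differentiated twice. If the objective varies by at most $B\le GD$ over the domain, our algorithm \textsf{SCEG} has error
\begin{equation}\label{eq:rates}
O\Big(\frac{\sigma D}{\sqrt t}+Be^{-ct/d}\Big),\qquad\text{or}\qquad O\Big(\frac{\sigma^2}{\mu t}+Be^{-ct/d}\Big)\quad\text{with strong convexity,}
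\end{equation}
after an expected number $t$ of subgradient evaluations. Both rates are optimal. The question of \citet{mosz25} is posed for a weaker oracle, whose calls are all independent, and we make no claim about that oracle.

We also go below the $\sigma$ term. Suppose the noise is bounded by $b$, and let $\sigma_*^2$ be its variance at the minimizer. Up to logarithmic factors in the terms containing $b$, the statistical terms of (\ref{eq:rates}) can be replaced by
\begin{equation}\label{eq:rates2}
\frac{\sigma_*D}{\sqrt t}+\frac{bD\sqrt d}{t}\qquad\text{and}\qquad \frac{\sigma_*^2}{\mu t}+\frac{b^2d}{\mu t^2}.
\end{equation}
Every term here is necessary. Rates governed by $\sigma_*$ are familiar for smooth losses \citep{bm11}. To our knowledge (\ref{eq:rates}) and (\ref{eq:rates2}) are the first such rates for general nonsmooth losses. Unlike the bounds for SGD and \textsf{ANSGD}, they are informative only when $t$ exceeds the dimension.

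Several of our ingredients are borrowed. We maintain continuous exponential weights and query their mean, as in \citet{hak07} and \citet{hek18}. Our second query is an extragradient step \citep{korpelevich76} that reuses the sample, as in \citet{mksrm20}. Updating with a convex lower model of the sampled loss follows \citet{ad19}. \citet{cly23} use the nonnegativity of the Bregman divergence at the minimizer to analyze empirical risk minimization, and our function $\Gamma$ below has the same role. The new ingredient is Lemma~\ref{lm:key}, which takes the place of smoothness in the analysis.

\subsection{The Two-Point Setting}\label{sec:setting}
We minimize $\Phi(x)=\E_\xi f(x,\xi)$ over a compact convex set $\X\subset\R^d$ with nonempty interior and Euclidean diameter $D$. Each $f(\cdot,\xi):\R^d\to\R$ is convex and includes any regularizer, and each $f(x,\cdot)$ is integrable. Let $x^*$ be a minimizer and $\Phi^*=\Phi(x^*)$. We assume that
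\begin{equation}\label{eq:growth}
\frac\mu2\|x-x^*\|^2\le\Phi(x)-\Phi^*\le B\qquad\forall x\in\X.
\end{equation}
The left inequality is vacuous for $\mu=0$, and for $\mu>0$ it is weaker than strong convexity. The target accuracy is $0<\epsilon\le B$, and throughout
\[
\Lambda:=d\log(20B/\epsilon).
\]
An unconstrained $G$-Lipschitz problem with $\|x^*\|\le R$ is covered by taking $\X$ to be a ball, with $D=2R$ and $B=2GR$.

An algorithm draws independent samples $\xi$. One \emph{call} returns $f'(x,\xi)\in\partial f(x,\xi)$ for a drawn sample and a chosen $x\in\X$, where $f'$ is a fixed measurable selection. We use no function values and make at most two calls per sample. We assume that
\[
\E\|f'(x,\xi)-\E f'(x,\xi)\|^2\le\sigma^2\qquad\forall x\in\R^d .
\]
The noise is \emph{bounded by $b$} if $\|f'(x,\xi)-\E f'(x,\xi)\|\le b$ almost surely for every $x$.

At a kink the oracle's subgradients need not certify optimality, but some selection does.
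\begin{lemma}\label{lm:select}
There is a measurable $g_*(\xi)\in\partial f(x^*,\xi)$ such that $\ip{\E g_*}{z-x^*}\ge0$ for all $z\in\X$, and $\zeta_*:=g_*-\E g_*$ satisfies $\sigma_*^2:=\E\|\zeta_*\|^2\le\sigma^2$.
\end{lemma}
We fix any such selection. It appears only in the analysis. Define
\begin{equation}\label{eq:Gamma}
\Gamma(z,\xi):=f(z,\xi)-f(x^*,\xi)-\ip{\zeta_*(\xi)}{z-x^*}.
\end{equation}
For $z\in\X$ we have $\Gamma(z,\xi)\ge\ip{\E g_*}{z-x^*}\ge0$ and $\E\Gamma(z,\xi)=\Phi(z)-\Phi^*$.

One condition covers both kinds of noise. Let $J_x:=\|f'(x,\xi)-f'(x,\xi')\|$ for independent $\xi,\xi'$. We call a pair $\nu>0$, $\tau\ge0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\sigma_*^2+\sup_{x\in\X}\E\big[J_x^2\,\ind{J_x>\nu}\big]\le\tau^2\le\nu^2/64 .
\end{equation}
We take the upper bounds $\sigma$ and $b$ to be positive. Since $\E J_x^2\le2\sigma^2$, the pair $(16\sigma,2\sigma)$ is always admissible. If the noise is bounded by $b$, then $J_x\le2b$ and $\sigma_*\le b$ (apply Lemma~\ref{lm:select} with $\sigma=b$), so $(8b,\sigma_*)$ is admissible. Increasing $\nu$ preserves admissibility.

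Section~\ref{sec:approach} derives the algorithm. Section~\ref{sec:analysis} gives its rates, the lower bounds and a consequence for mini-batching. Section~\ref{sec:examples} works out two examples. The proofs are in the appendix, and we have not tried to optimize constants.

\section{Approach}\label{sec:approach}
\subsection{Two-Piece Models}
A cutting plane discards half of a body, and if the plane is noisy it may discard $x^*$. We replace the body by a density $p$, and the cut by multiplication with $e^{-\eta m}$, where $m$ is a lower model of the sampled loss. Given subgradients $g=f'(x,\xi)$ and $g'=f'(y,\xi)$ of the \emph{same} loss, let
\begin{equation}\label{eq:model}
m(z):=\ip{g}{z-x}+\ip{g'-g}{z-y}_+ ,
\end{equation}
where $r_+=\max\{r,0\}$. Convexity gives $f(z,\xi)-f(x,\xi)\ge\ip g{z-x}$ and also $f(z,\xi)-f(x,\xi)\ge\ip{g}{y-x}+\ip{g'}{z-y}$. The larger of the two right-hand sides is $m(z)$, so
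\begin{equation}\label{eq:valid}
m(z)\le f(z,\xi)-f(x,\xi)\qquad\forall z .
\end{equation}
This holds for each sample, even when $y$ depends on $\xi$. Hence the expectation of $m(x^*)$ is nonpositive, however large the noise is.

We choose $x$ and $y$ from the first two moments of $p$, which need only be known approximately. Let $x\in\R^d$, let $H$ be positive definite, and write $|a|:=\sqrt{a^THa}$. We call $(x,H)$ an \emph{$\omega$-fit} of $p$ if
\[
\big|\E_{z\sim p}\ip a{z-x}\big|\le\omega|a|\quad\text{and}\quad|a|^2\le\Var_{z\sim p}\ip az\le2|a|^2\qquad\forall a\in\R^d.
\]
The centroid and covariance matrix of $p$ form a $0$-fit. The next lemma collects standard properties of log-concave densities.
\begin{lemma}\label{lm:lc}
Let $p\propto e^{-V}$ on $\X$, where $V$ is $\kappa$-strongly convex, and let $(x,H)$ be an $\omega$-fit of $p$ with $\omega\le1/32$. For all $a\in\R^d$:
\begin{enumerate}
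\item[(i)] $|a|^2\le\|a\|^2/\kappa$ and $\log\E_p e^{\ip a{z-x}}\le\|a\|^2/\kappa+\omega^2$.
\item[(ii)] If $|a|\le1/12$, then $\log\E_pe^{\ip a{z-x}}\le3|a|^2+\omega^2$.
\item[(iii)] If $y=x-Hw$ with $|w|\le1/32$, then $y\in\X$, and $\log\E_pe^{-\ip a{z-y}_+}\le-s/16+s^2/2$ for every $0\le s\le|a|$.
\end{enumerate}
\end{lemma}
By (ii), the linear piece of $m$ may increase the total mass at second order in $\eta|g|$. To pay for this we probe a point $y$ slightly downhill from $x$. If $g'$ is far from $g$, we have crossed a kink, and by (iii) the second piece of $m$ removes mass at first order. If $g'$ is close to $g$, the loss falls steeply from $x$ to $y$. Since $\Gamma(y,\xi)\ge0$, either $\Gamma(x,\xi)$ or $\zeta_*(\xi)$ must then be large. Both cases give the following inequality.
\begin{lemma}\label{lm:key}
In the setting of Lemma~\ref{lm:lc}, fix $\xi$ and $\eta>0$. Let $g=f'(x,\xi)$ and suppose that $\eta|g|\le2^{-10}$. Then $y=x-32\eta Hg$ lies in $\X$, and the model (\ref{eq:model}) satisfies
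\[
\log\E_pe^{-\eta m(z)}\le-\eta^2|g|^2+\frac\eta2\,\Gamma(x,\xi)+\frac{16\eta^2}\kappa\|\zeta_*(\xi)\|^2+\omega^2 .
\]
\end{lemma}
In the analysis of SGD the squared subgradient is a cost. Here it has a negative sign.

\subsection{Stochastic Centroid ExtraGradient (\textsf{SCEG})}
Algorithm~\ref{alg} applies this update repeatedly. It uses the constants $\theta:=2^{-12}$ and $\omega_t:=1/(32(t+1))$, and $|\cdot|_t$ denotes the norm defined by $H_t$. The stepsize is computed from a separate pilot sample, so that it is independent of the loss it multiplies. The parameters $\kappa_0$ and $A$ are fixed in Theorems~\ref{thm:convex} and~\ref{thm:strong}.

\begin{algorithm}[h]
\caption{\textsf{Stochastic Centroid ExtraGradient (SCEG)}}\label{alg}
\begin{algorithmic}
\STATE INPUT: $\nu,\kappa_0,A>0$ and $\mu\ge0$;
\STATE OUTPUT: $\bar x=\frac1A\sum_t\eta_tx_t$;
\STATE[0.] Pick $z_0\in\X$. Set $V_0(z)=\frac{\kappa_0}2\|z-z_0\|^2$ and $A_0=0$.
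\FOR{$t=0,1,2,\ldots$ while $A_t<A$}
\STATE[1.] Compute an $\omega_t$-fit $(x_t,H_t)$ of $p_t\propto e^{-V_t}$ on $\X$. Set $\kappa_t=\kappa_0+\mu A_t/8$.
\STATE[2.] Draw $\xi_t'$. Set $h_t=f'(x_t,\xi_t')$ and $\eta_t=\min\big\{\theta\sqrt{\kappa_t}/\nu,\ 2\theta/|h_t|_t,\ A-A_t\big\}$.
\STATE[3.] Draw $\xi_t$. Set $g_t=f'(x_t,\xi_t)$.
\STATE[4.] Set $y_t=x_t-32\eta_tH_tg_t$ if $\eta_t|g_t|_t\le4\theta$, and $y_t=x_t$ otherwise. Set $g_t'=f'(y_t,\xi_t)$.
\STATE[5.] Set $m_t(z)=\ip{g_t}{z-x_t}+\ip{g_t'-g_t}{z-y_t}_+$.
\STATE[6.] Set $V_{t+1}(z)=V_t(z)+\eta_t\big[m_t(z)+\frac\mu{16}\|z-x_t\|^2\big]$ and $A_{t+1}=A_t+\eta_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each $V_t$ is $\kappa_t$-strongly convex, so all queries lie in $\X$ by Lemma~\ref{lm:lc}(iii). An iteration makes three calls. Line~1 makes none, because $V_t$ is an explicit function. A fit can be computed with high probability by a polynomial-time log-concave sampler \citep{lv07}. That is far more arithmetic than an SGD step, and our theorems count calls only.

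\section{Convergence Analysis}\label{sec:analysis}
Table~\ref{tab} collects the notation of this section.
\begin{table}[h]
\centering
\caption{Notation.}\label{tab}
\begin{tabular}{c|c}
\hline
Symbol & Meaning\\ \hline\hline
$W_t$ & $\int_\X e^{-V_t(z)}dz$\\
$\Delta_t$ & $\Phi(x_t)-\Phi^*$\\
$Y_t$ & $\|\zeta_*(\xi_t)\|^2+\|g_t-h_t\|^2\,\ind{\|g_t-h_t\|>\nu}$\\
$I_t$ & $\ind{\eta_t|h_t|_t=2\theta}$; step $t$ is called \emph{short} if $I_t=1$\\
$N$ & the total number of short steps\\ \hline
\end{tabular}
\end{table}

The main lemma bounds the change of mass in one iteration. It includes iterations in which the noise is too large for Lemma~\ref{lm:key} to apply.
\begin{lemma}\label{lm:step}
At every iteration of \textsf{SCEG},
\[
\log\frac{W_{t+1}}{W_t}\le-\theta^2I_t+\frac{\eta_t}2\,\Gamma(x_t,\xi_t)+\frac{27\theta^2}{\nu^2}Y_t+\omega_t^2 .
\]
\end{lemma}

\subsection{The Role of the Stepsizes $\eta_t$}
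The first candidate in Line~2 is the largest step that the noise permits. It does not involve the Lipschitz constant. The second candidate shortens the step when the subgradient is large relative to the spread of $p_t$. By Lemma~\ref{lm:step}, each short step earns a fixed decrease of $\log W_t$, as a cut does in the center of gravity method. By (\ref{eq:valid}), the points near $x^*$ keep their weight on average, so $W_t$ cannot become too small. This limits the number of short steps and the error together.
\begin{lemma}\label{lm:sum}
Let $(\nu,\tau)$ be admissible, and let $n$ be a deterministic bound on the number of steps that are not short. Then \textsf{SCEG} stops almost surely, and
\begin{equation}\label{eq:sum}
\frac A4\,\E[\Phi(\bar x)-\Phi^*]+\frac{\theta^2}2\,\E N\le\Lambda+1+\frac{\kappa_0D^2}2+\frac{A\epsilon}{16}+\frac{27\theta^2\tau^2}{\nu^2}\,n .
\end{equation}
\end{lemma}
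It remains to choose $\kappa_0$ and $A$. From here on, $O(\cdot)$ hides absolute constants only.

\subsection{Optimal Rates when $\mu=0$}
\begin{theorem}\label{thm:convex}
Let $(\nu,\tau)$ be admissible and $Q=\Lambda+\tau^4D^2/(\nu^2\epsilon^2)$. Run Algorithm~\ref{alg} with $\mu=0$, $\kappa_0=Q/D^2$ and $A=16Q/\epsilon$. Then $\E[\Phi(\bar x)-\Phi^*]\le\epsilon$, and the expected number of calls is
$O\big(\Lambda+\nu D\sqrt\Lambda/\epsilon+\tau^2D^2/\epsilon^2\big)$.
For the two admissible pairs of Section~\ref{sec:setting}, this is
\begin{align}
&O\Big(\Lambda+\frac{\sigma^2D^2}{\epsilon^2}\Big)&&\text{under the variance bound alone,}\label{eq:c1}\\
&O\Big(\Lambda+\frac{bD\sqrt\Lambda}{\epsilon}+\frac{\sigma_*^2D^2}{\epsilon^2}\Big)&&\text{if the noise is bounded by }b.\label{eq:c2}
\end{align}
\end{theorem}
Solving (\ref{eq:c1}) for $\epsilon$ gives the first rate in (\ref{eq:rates}). Its stochastic term has the same order as that of \textsf{ANSGD}, while the $O(1/t)$ nonsmooth term has become exponentially small in $t/d$. For comparison, SGD uses $O((G^2+\sigma^2)D^2/\epsilon^2)$ calls, and cutting planes with batches use $\tilde O(d+d\sigma^2D^2/\epsilon^2)$ \citep[Corollary~4]{mosz25}.

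The budget can be made deterministic. Run the algorithm with target $\epsilon/6$, and abort it at six times the bound on its expected number of calls. By Markov's inequality it returns an $\epsilon$-minimizer with probability at least $2/3$. The same remark applies to the next theorem.

\subsection{Optimal Rates for Strongly Convex Minimizations}
When $\mu>0$, the quadratic term in Line~6 concentrates $p_t$, and the permitted steps grow.
\begin{theorem}\label{thm:strong}
Let $\mu>0$, let $(\nu,\tau)$ be admissible with $\nu^2\ge\mu\epsilon$, and let $Q=\Lambda+\tau^4/(\nu^2\mu\epsilon)$. Run Algorithm~\ref{alg} with $\kappa_0=1/D^2$ and $A=16Q/\epsilon$. Then $\E[\Phi(\bar x)-\Phi^*]\le\epsilon$, and the expected number of calls is
$O\big(\Lambda+\nu\sqrt{\Lambda/(\mu\epsilon)}+\tau^2/(\mu\epsilon)\big)$.
For the two admissible pairs of Section~\ref{sec:setting}, with $\nu$ raised to $\sqrt{\mu\epsilon}$ if it is smaller, this is
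\begin{align}
&O\Big(\Lambda+\frac{\sigma^2}{\mu\epsilon}\Big)&&\text{under the variance bound alone,}\label{eq:s1}\\
&O\Big(\Lambda+b\sqrt{\frac{\Lambda}{\mu\epsilon}}+\frac{\sigma_*^2}{\mu\epsilon}\Big)&&\text{if the noise is bounded by }b.\label{eq:s2}
\end{align}
\end{theorem}
In terms of rates, the only part of (\ref{eq:s2}) that decays like $1/t$ is the variance at the minimizer. The rest is $\tilde O(1/t^2)$ or exponentially small. Thus the $1/t^2$ behavior that \citet{og12} sought holds, up to a logarithm, for every convex loss with bounded noise, with a coefficient proportional to $d$.

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge1$, $D>0$, $0\le\sigma_*\le b$ and $0<\epsilon\le cB$. Let $\X$ be a cube of diameter $D$ and put $\mu=6\epsilon/D^2$. Consider the problems on $\X$ that satisfy (\ref{eq:growth}), have noise bounded by $b$, and have variance at most $\sigma_*^2$ at the minimizer. Any randomized algorithm that finds an $\epsilon$-minimizer of each of them with probability $2/3$ needs a budget of at least
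\[
c\Big(d\log\frac B\epsilon+\frac{bD\sqrt d}\epsilon+\frac{\sigma_*^2D^2}{\epsilon^2}\Big)
\]
calls. This holds even if it sees function values and may query each sample any number of times.
\end{theorem}
The first and last terms are classical \citep{ny83,bgp17}. Substituting $D^2=6\epsilon/\mu$ turns the last two terms into multiples of $b\sqrt{d/(\mu\epsilon)}$ and $\sigma_*^2/(\mu\epsilon)$. So (\ref{eq:c2}) and (\ref{eq:s2}) are optimal except for a factor $\sqrt{\log(B/\epsilon)}$ in the middle term. Taking $b=\sigma_*=\sigma$ shows that (\ref{eq:c1}) and (\ref{eq:s1}) are optimal up to a constant.

\subsection{Serial-to-Parallel Conversion}
The average of $k$ sampled losses is again a convex loss, and its subgradient variance is at most $\sigma^2/k$. Hence the additive bounds are useful even when $\sigma$ is as large as $G$. Call a set of simultaneous calls a \emph{round}.
\begin{proposition}\label{prop:batch}
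Let $M=\sigma^2D^2/\epsilon^2$, or $M=\sigma^2/(\mu\epsilon)$ if $\mu>0$. With mini-batches of size $\lceil M/\Lambda\rceil$, \textsf{SCEG} attains expected error $\epsilon$ using, in expectation, $O(\Lambda)$ rounds and $O(\Lambda+M)$ calls.
\end{proposition}
The number of rounds is that of the noiseless center of gravity method, and the total number of calls stays optimal. For $G=\sigma=D=1$, randomized smoothing uses $O(d^{1/4}/\epsilon)$ rounds \citep{dbw12}, and the method of \citet{resque23} uses $\tilde O(d^{1/3}\epsilon^{-2/3})$. Up to logarithms, Proposition~\ref{prop:batch} improves on both when $\epsilon<1/d$.

\section{Examples}\label{sec:examples}
We apply the bounds to the two losses studied by \citet{og12}. A sample is a pair $\xi=(s,l)$ of a feature vector with $\|s\|\le r$ and a label.

\subsection{Hinge Loss SVM Classification}
Let $l=\pm1$ and $f(x,\xi)=(1-l\ip sx)_++\frac\lambda2\|x\|^2$. Since $\Phi(0)=1$, the ball $\X$ of radius $\sqrt{2/\lambda}$ contains the unconstrained minimizer. We may take $\mu=\lambda$, $B=2+r\sqrt{2/\lambda}$ and $b=2r$.

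Every subgradient at $x^*$ has the form $\lambda x^*-uls$ with $u\in[0,1]$, and $u=0$ when $l\ip s{x^*}>1$. Therefore $\sigma_*^2\le\rho r^2$, where $\rho=\Pr(l\ip s{x^*}\le1)$ is the fraction of support vectors. Theorem~\ref{thm:strong} gives
\[
O\Big(\Lambda+r\sqrt{\frac\Lambda{\lambda\epsilon}}+\frac{\rho r^2}{\lambda\epsilon}\Big)
\]
calls, so only the support vectors contribute to the $1/\epsilon$ term. Alternatively, Proposition~\ref{prop:batch} trains the SVM in $O(\Lambda)$ rounds with $O(\Lambda+r^2/(\lambda\epsilon))$ calls. The bound for \textsf{ANSGD} needs order $1/\epsilon$ rounds for any batch size.

\subsection{Absolute Loss Robust Regression}
Let $f(x,\xi)=|l-\ip sx|$ with $l=\ip s{x^*}+e$ and $x^*\in\X$. Suppose that $e$ is integrable, symmetric given $s$, and nonzero with probability $\rho$. Then $g_*=-\operatorname{sign}(e)s$ has mean zero and $\sigma_*^2\le\rho r^2$. Theorem~\ref{thm:convex} with $b=2r$ and $B=rD$ gives
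\[
O\Big(\Lambda+\frac{rD\sqrt\Lambda}\epsilon+\frac{\rho r^2D^2}{\epsilon^2}\Big)
\]
calls. Now add any deterministic convex term, such as an $\ell_1$ regularizer or an exact penalty with a very large weight. The variance $\sigma^2$ is unchanged, so (\ref{eq:c1}) changes only through $\log B$. The algorithm needs no proximal map for this term and no separate access to it.

\section{Conclusions and Future Work}
With two subgradients per sample, the complexity of minimizing an expected convex loss is the sum of the noiseless complexity $d\log(B/\epsilon)$ and a dimension-free statistical term. The only structure used is the convexity of each sampled loss. For bounded noise, the leading term depends on the variance at the minimizer alone.

The results are theoretical, and we report no experiments. The main practical obstacle is the cost of tracking the moments of $p_t$, and a Gaussian approximation with low-rank updates may be worth analyzing. It would also be useful to adapt to unknown $\nu$ and $\tau$, and to close the logarithmic gap in the middle terms of (\ref{eq:c2}) and (\ref{eq:s2}).

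\appendix
\section{Proof of Lemma \ref{lm:select}}
\begin{proof}
Let $\mathcal S$ be the set of square-integrable $u$ with $u(\xi)\in\partial f(x^*,\xi)$ almost surely and $\E\|u-\E u\|^2\le\sigma^2$. This set is convex. By the optimality of $x^*$, some $v\in\partial\Phi(x^*)$ satisfies $\ip v{z-x^*}\ge0$ on $\X$. It therefore suffices to show that every element of $\partial\Phi(x^*)$ is the mean of some $u\in\mathcal S$.

The function $\Phi$ is finite and convex. So $\partial\Phi(x^*)$ is the convex hull of the compact set of limits $v=\lim_k\nabla\Phi(x_k)$, taken along points of differentiability $x_k\to x^*$ \citep[Theorem~25.6]{rockafellar70}. Fix such a sequence. Since $\E f'(x_k,\xi)$ is a subgradient of $\Phi$ at $x_k$, it equals $\nabla\Phi(x_k)$. Hence the functions $f'(x_k,\cdot)$ are bounded in $L^2$. By weak compactness and Mazur's lemma, there are convex combinations $u_k$ of $\{f'(x_j,\cdot):j\ge k\}$ that converge to some $u$ in $L^2$ and almost surely. Then $\E u=v$ and $\E\|u-v\|^2\le\sigma^2$.

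For each $\xi$, the distance from $f'(x_j,\xi)$ to the closed convex set $\partial f(x^*,\xi)$ tends to zero \citep[Corollary~24.5.1]{rockafellar70}. The same then holds for $u_k(\xi)$, so $u\in\mathcal S$.
\end{proof}

\section{Proof of Lemma \ref{lm:lc}}
We use two known results.
\begin{itemize}
\item If $V$ is $\kappa$-strongly convex on a convex body and $p\propto e^{-V}$, then $\Var_p\ip az\le\|a\|^2/\kappa$ for all $a$ \citep{bl76}.
\item Linear images of log-concave distributions are log-concave. A log-concave real variable $Z$ with mean $0$ and variance $1$ has density at most $1$, and $\Pr(|Z|>r)\le e^{1-r}$ for $r\ge0$ \citep[Section~5]{lv07}.
\end{itemize}
The density bound gives $\E|Z|\ge\int_0^{1/2}(1-2r)dr=1/4$, and so $\E Z_+\ge1/8$. The tail bound gives $\E|Z|^k\le e\,k!$. Hence for $0\le s\le1/8$,
\begin{equation}\label{eq:mgf}
\E e^{sZ}\le1+\frac{s^2}2+\frac{es^3}{1-s}\le1+s^2 .
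\end{equation}

\begin{proof}[Proof of Lemma \ref{lm:lc}]
We may assume $a\ne0$. Let $\bar z=\E_pz$, $v=(\Var_p\ip az)^{1/2}$ and $Z=\ip a{z-\bar z}/v$. Then $|a|\le v\le\sqrt2|a|$ and $|\ip a{\bar z-x}|\le\omega|a|$.

(i) The first claim follows from $|a|^2\le v^2\le\|a\|^2/\kappa$. The function $u\mapsto\log\E_pe^{u\ip a{z-\bar z}}$ and its derivative vanish at $0$. Its second derivative is the variance of $\ip az$ under the density proportional to $e^{-V(z)+u\ip az}$, which is at most $\|a\|^2/\kappa$. Therefore
\[
\log\E_pe^{\ip a{z-x}}\le\frac{\|a\|^2}{2\kappa}+\frac{\omega\|a\|}{\sqrt\kappa}\le\frac{\|a\|^2}\kappa+\omega^2 .
\]

(ii) Here $v\le\sqrt2/12<1/8$. By (\ref{eq:mgf}), $\log\E_pe^{\ip a{z-x}}\le v^2+\omega|a|\le3|a|^2+\omega^2$.

(iii) We have $\ip a{\bar z-y}\ge-(\omega+|w|)|a|\ge-v/16$. So $\ip a{z-y}_+\ge vU$, where $U=(Z-\frac1{16})_+$ satisfies $\E U\ge1/16$ and $\E U^2\le1$. In particular, for every $a\neq0$ some $z\in\X$ has $\ip a{z-y}>0$. No hyperplane separates $y$ from $\X$, and thus $y\in\X$. Finally, for $0\le s\le|a|\le v$,
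\[
\E_pe^{-\ip a{z-y}_+}\le\E e^{-sU}\le1-s\E U+\frac{s^2}2\E U^2\le1-\frac s{16}+\frac{s^2}2 .\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lm:key}}
\begin{proof}
Write $s=\eta|g|\le2^{-10}$ and $\delta=g'-g$. Since $|32\eta g|\le1/32$, Lemma~\ref{lm:lc}(iii) applies to $y$. With $w=0$ it also applies to $x$. So $x,y\in\X$, and $\Gamma(x,\xi),\Gamma(y,\xi)\ge0$.

\emph{Case 1: $|\delta|\ge|g|/2$.} Then $|2\eta\delta|\ge s$. By the Cauchy--Schwarz inequality and parts (ii) and (iii) of Lemma~\ref{lm:lc},
\begin{align*}
\log\E_pe^{-\eta m}&\le\tfrac12\log\E_pe^{-\ip{2\eta g}{z-x}}+\tfrac12\log\E_pe^{-\ip{2\eta\delta}{z-y}_+}\\
&\le6s^2+\frac{\omega^2}2-\frac s{32}+\frac{s^2}4\ \le\ -s^2+\omega^2 .
\end{align*}
The last step uses $s\le1/232$. The other terms of the claimed bound are nonnegative.

\emph{Case 2: $|\delta|<|g|/2$.} Using $\Gamma(y,\xi)\ge0$, convexity at $y$, and $x-y=32\eta Hg$, we get
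\begin{align*}
\Gamma(x,\xi)&\ge f(x,\xi)-f(y,\xi)-\ip{\zeta_*}{x-y}\ \ge\ \ip{g+\delta-\zeta_*}{x-y}\\
&\ge32\eta\big(|g|^2-|\delta||g|-|\zeta_*||g|\big)\ \ge\ 32\eta\big(\tfrac14|g|^2-|\zeta_*|^2\big).
\end{align*}
Multiplying by $\eta/2$ and using Lemma~\ref{lm:lc}(i) gives
\[
4s^2\le\frac\eta2\Gamma(x,\xi)+\frac{16\eta^2}\kappa\|\zeta_*\|^2 .
\]
Since $m(z)\ge\ip g{z-x}$, Lemma~\ref{lm:lc}(ii) gives $\log\E_pe^{-\eta m}\le3s^2+\omega^2=-s^2+4s^2+\omega^2$. Substituting the bound on $4s^2$ finishes the proof.
\end{proof}

\section{Proof of Lemma \ref{lm:step}}
\begin{proof}
The quadratic term in Line~6 is nonnegative, so $W_{t+1}/W_t\le\E_{p_t}e^{-\eta_tm_t}$. We drop the index $t$. Line~2 ensures that $\eta^2/\kappa\le\theta^2/\nu^2$ and $\eta|h|\le2\theta$.

Suppose first that $\|g-h\|\le\nu$. Lemma~\ref{lm:lc}(i) gives $\eta|g-h|\le\theta$. Hence $\eta|g|\le3\theta<4\theta=2^{-10}$, and $\eta|g|\ge\theta$ if the step is short. Line~4 takes the extragradient step, and Lemma~\ref{lm:key} yields
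\[
\log\E_pe^{-\eta m}\le-\theta^2I+\frac\eta2\Gamma(x,\xi)+\frac{16\theta^2}{\nu^2}\|\zeta_*\|^2+\omega^2 .
\]

Suppose now that $\|g-h\|>\nu$. Whichever $y$ was chosen, $m(z)\ge\ip h{z-x}+\ip{g-h}{z-x}$. By the Cauchy--Schwarz inequality and parts (ii) and (i) of Lemma~\ref{lm:lc},
\begin{align*}
\log\E_pe^{-\eta m}&\le\frac32|2\eta h|^2+\frac{\|2\eta(g-h)\|^2}{2\kappa}+\omega^2\\
&\le24\theta^2+\frac{2\theta^2}{\nu^2}\|g-h\|^2+\omega^2\ \le\ -\theta^2+\frac{27\theta^2}{\nu^2}\|g-h\|^2+\omega^2 .
\end{align*}
As $\Gamma(x,\xi)\ge0$, the claim holds in both cases.
\end{proof}

\section{Proof of Lemma \ref{lm:sum}}
\begin{proof}
Fix an integer $k$, and let $T$ be the smaller of $k$ and the number of iterations. Let $N_k=\sum_{t<T}I_t$, so that $T\le n+N_k$. Let $\mathcal R_k=\E\sum_{t<T}\eta_t\Delta_t$.

The sample $\xi_t$ is independent of $x_t$, $\eta_t$ and the event $\{t<T\}$. The pair $(\xi_t',\xi_t)$ is independent of $x_t$ and $\{t<T\}$. The sums whose expectations we take below are integrable. Indeed $\eta_t\le A$, and by convexity $\sup_{\X}|f(\cdot,\xi)|$ is at most a constant times the sum of $|f(\cdot,\xi)|$ over finitely many fixed points.

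\emph{Upper bound on the mass.} Sum Lemma~\ref{lm:step} over $t<T$. By (\ref{eq:adm}), the conditional mean of $Y_t$ given the earlier iterations is at most $\tau^2$. Also $\E\Gamma(z,\xi)=\Phi(z)-\Phi^*$ and $\sum_t\omega_t^2\le1$. So $\log(W_T/W_0)$ is bounded above by a random variable whose mean is at most
\begin{equation}\label{eq:up}
-\theta^2\E N_k+\frac12\mathcal R_k+\frac{27\theta^2\tau^2}{\nu^2}(n+\E N_k)+1 .
\end{equation}

\emph{Lower bound on the mass.} Let $\alpha=\epsilon/(20B)$, and let $q$ be uniform on $(1-\alpha)x^*+\alpha\X$. This subset of $\X$ has volume $e^{-\Lambda}\vol\X$, and $\Phi-\Phi^*\le\epsilon/20$ on it. Moreover $W_0\le\vol\X$, and $V_0\le\kappa_0D^2/2$ on $\X$. Jensen's inequality and (\ref{eq:valid}) give
\begin{align*}
\log\frac{W_T}{W_0}&\ge-\Lambda-\E_{z\sim q}V_T(z)\\
&\ge-\Lambda-\frac{\kappa_0D^2}2+\sum_{t<T}\eta_t\,\E_{z\sim q}\Big[f(x_t,\xi_t)-f(z,\xi_t)-\frac\mu{16}\|z-x_t\|^2\Big].
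\end{align*}
For $z$ in the support of $q$, (\ref{eq:growth}) implies
\[
\frac\mu{16}\|z-x_t\|^2\le\frac\mu8\|z-x^*\|^2+\frac\mu8\|x_t-x^*\|^2\le\frac\epsilon{80}+\frac{\Delta_t}4 .
\]
Since $\sum_{t<T}\eta_t\le A$ and $\frac1{20}+\frac1{80}=\frac1{16}$, the mean of this lower bound is at least
\begin{equation}\label{eq:down}
-\Lambda-\frac{\kappa_0D^2}2+\frac34\mathcal R_k-\frac{A\epsilon}{16}.
\end{equation}

\emph{Conclusion.} The quantity (\ref{eq:down}) is at most (\ref{eq:up}), and $27\tau^2/\nu^2\le1/2$. Therefore $\frac14\mathcal R_k+\frac{\theta^2}2\E N_k$ is at most the right-hand side of (\ref{eq:sum}). Let $k\to\infty$. By monotone convergence $\E N<\infty$, so the algorithm stops almost surely, with $\sum_t\eta_t=A$. Convexity gives $A(\Phi(\bar x)-\Phi^*)\le\sum_t\eta_t\Delta_t$, and (\ref{eq:sum}) follows.
\end{proof}

\section{Proof of Theorem \ref{thm:convex}}
\begin{proof}
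A step that is not short either has $\eta_t=\theta\sqrt{\kappa_0}/\nu$ or is the last one. So we can take
\[
n=1+\frac{A\nu}{\theta\sqrt{\kappa_0}}=1+\frac{16\nu D\sqrt Q}{\theta\epsilon}.
\]
We have $Q\ge\Lambda>1$ and $\tau^2D/(\nu\epsilon)\le\sqrt Q$. Hence
\[
\frac{27\theta^2\tau^2}{\nu^2}\,n\le\frac{\theta^2}2+432\,\theta\,Q\le\frac Q2 .
\]
The right-hand side of (\ref{eq:sum}) is thus at most $Q+1+Q/2+Q+Q/2\le4Q=A\epsilon/4$. This gives $\E[\Phi(\bar x)-\Phi^*]\le\epsilon$ and $\E N\le8Q/\theta^2$.

The expected number of calls is at most $3(n+\E N)$. The general bound follows from
\[
Q\le\Lambda+\frac{\tau^2D^2}{\epsilon^2},\qquad\frac{\nu D\sqrt Q}\epsilon\le\frac{\nu D\sqrt\Lambda}\epsilon+\frac{\tau^2D^2}{\epsilon^2}.
\]
The pair $(8b,\sigma_*)$ gives (\ref{eq:c2}). The pair $(16\sigma,2\sigma)$ gives (\ref{eq:c1}), because $2\sigma D\sqrt\Lambda/\epsilon\le\Lambda+\sigma^2D^2/\epsilon^2$.
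\end{proof}

\section{Proof of Theorem \ref{thm:strong}}
\begin{proof}
Call step $t$ \emph{full} if $\eta_t=\theta\sqrt{\kappa_t}/\nu$. Every step is short, full or last. To count the full steps, let $a=\mu\theta/(8\nu)$ and $r_t=\sqrt{\kappa_0+\mu A_t/8}\,/a$. The sequence $r_t$ is nondecreasing, and $r_{t+1}^2=r_t^2+r_t$ at a full step.

If $r_t<1/4$, a full step gives $r_{t+1}\ge\sqrt{r_t}\ge2r_t$. Some point of $\X$ is at distance at least $D/2$ from $x^*$, so (\ref{eq:growth}) implies $\mu D^2\le8B$. Together with $\nu^2\ge\mu\epsilon$, this gives $1/r_0\le\mu D/\nu\le\sqrt{8B/\epsilon}$. There are therefore at most $\log_2\sqrt{8B/\epsilon}\le\Lambda$ such steps.

If $r_t\ge1/4$, a full step gives $r_{t+1}\ge r_t+1/4$. The total increase of $r_t$ is at most $\sqrt{\mu A/8}\,/a=(\nu/\theta)\sqrt{128Q/(\mu\epsilon)}$. So we can take
\[
n=2\Lambda+\frac{46\nu}\theta\sqrt{\frac Q{\mu\epsilon}} .
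\]
Since $\tau^2/(\nu\sqrt{\mu\epsilon})\le\sqrt Q$,
\[
\frac{27\theta^2\tau^2}{\nu^2}\,n\le\theta^2\Lambda+1242\,\theta\,Q\le\frac Q2 .
\]
The right-hand side of (\ref{eq:sum}) is again at most $4Q=A\epsilon/4$. Hence $\E[\Phi(\bar x)-\Phi^*]\le\epsilon$ and $\E N\le8Q/\theta^2$. The general bound on $3(n+\E N)$ follows from
\[
Q\le\Lambda+\frac{\tau^2}{\mu\epsilon},\qquad\nu\sqrt{\frac Q{\mu\epsilon}}\le\nu\sqrt{\frac\Lambda{\mu\epsilon}}+\frac{\tau^2}{\mu\epsilon}.
\]
Raising $\nu$ to $\sqrt{\mu\epsilon}$ adds only $O(\sqrt\Lambda)$ to this bound. The two admissible pairs now give (\ref{eq:s2}) and, since $2\sigma\sqrt{\Lambda/(\mu\epsilon)}\le\Lambda+\sigma^2/(\mu\epsilon)$, also (\ref{eq:s1}).
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $\X=[-r,r]^d$ with $r=D/(2\sqrt d)$, and let $t$ be the budget. It is enough to prove the three terms separately.

\emph{First term.} Consider convex functions on $[-1,1]^d$ that are $1$-Lipschitz in the $\ell_\infty$ norm, and an accuracy $\epsilon'$ below an absolute constant. A randomized algorithm with exact values and subgradients and with error probability at most $1/3$ needs $\Omega(d\log(1/\epsilon'))$ calls on this class \citep{bgp17}. Rescale the domain to $\X$ and multiply the functions by $B/4$, so that their range is at most $B/2$. Add the known term $\frac\mu2\|x\|^2$, which lies in $[0,3\epsilon/4]$ on $\X$. The resulting problems are noiseless and satisfy (\ref{eq:growth}). An $\epsilon$-minimizer of the sum is a $2\epsilon$-minimizer of the rescaled function. Thus $t=\Omega(d\log(B/\epsilon))$.

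For the other two terms we reveal $t$ sampled loss functions completely, which can only help the algorithm. In both constructions $x^*$ is a vertex of $\X$ and
\begin{equation}\label{eq:hard}
\Phi(x)-\Phi^*=\frac{3\epsilon}{2rd}\|x-x^*\|_1\qquad\forall x\in\X .
\end{equation}
This is at most $3\epsilon\le B$. It is at least $\frac{3\epsilon}{4r^2d}\|x-x^*\|^2=\frac\mu2\|x-x^*\|^2$. So (\ref{eq:growth}) holds.

\emph{Second term.} If $br<3\epsilon$, then $bD\sqrt d/\epsilon<6d$ and the first term suffices. Otherwise let $\rho=3\epsilon/(br)\le1$, and let $x^*=ru$ with $u$ uniform in $\{\pm1\}^d$. With probability $1-\rho$ the sampled loss is zero. With probability $\rho$ it is $\frac b2|x_i-x_i^*|$ for a uniformly random coordinate $i$. Then (\ref{eq:hard}) holds, the noise is bounded by $b$, and $g_*=0$ has variance zero.

Suppose that $t\le d/(100\rho)$. By Markov's inequality, with probability at least $0.9$ the set $\mathcal U$ of coordinates never sampled has size at least $0.9d$. Given the samples and the output $\hat x\in\X$, the signs $u_i$ for $i\in\mathcal U$ are still independent and uniform. Hence $\sum_{i\in\mathcal U}|\hat x_i-x_i^*|=\sum_{i\in\mathcal U}(r-u_i\hat x_i)$ is symmetric about $r|\mathcal U|$. With probability at least $0.45>1/3$ we get $\|\hat x-x^*\|_1\ge0.9rd$, and then the error is at least $1.35\epsilon$. Therefore $t>d/(100\rho)=bD\sqrt d/(600\epsilon)$.

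\emph{Third term.} If $\sigma_*D<12\epsilon$, the first term suffices. Otherwise let $\beta=6\epsilon/(\sigma_*D)\le1/2$. Take $f(x,\xi)=\xi\sum_ix_i/\sqrt d$, where $\xi\in\{\pm\sigma_*/2\}$ has mean either $\beta\sigma_*/2$ or $-\beta\sigma_*/2$. The noise is bounded by $\sigma_*\le b$, and (\ref{eq:hard}) holds with two opposite vertices as $x^*$. At any $x\in\X$ the errors in the two problems add up to $3\epsilon$, so no point is an $\epsilon$-minimizer of both. The two laws of the $t$ samples must then be at total variation distance at least $1/3$. Their Kullback--Leibler divergence is $t\beta\log\frac{1+\beta}{1-\beta}\le3t\beta^2$. Pinsker's inequality gives $3t\beta^2\ge2/9$, that is, $t\ge\sigma_*^2D^2/(486\epsilon^2)$.
\end{proof}

\section{Proof of Proposition \ref{prop:batch}}
\begin{proof}
Let $k=\lceil M/\Lambda\rceil$, and treat $k$ independent samples as one, averaging their losses and their subgradients. The objective is unchanged and the variance bound becomes $\sigma^2/k$. By (\ref{eq:c1}) or (\ref{eq:s1}), the expected number of batched calls is $O(\Lambda+M/k)=O(\Lambda)$. Each is one round of $k$ calls, and $k\Lambda\le\Lambda+M$.
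\end{proof}

\end{document}
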